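# Tracing Every Semidefinite Solution Path by Binary Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract** Nuclear norm regularized matrix completion is a special case of optimization over the growing spectrahedron. We prove a converse: the entire solution path of any bounded semidefinite program with a growing constraint is traced, to any accuracy $\delta$, by the predictions along the regularization path of a single matrix completion problem. All observed entries are $\pm1$, each row and column contains $O(1)$ of them, and the traced path appears at a constant scale. A program of size $N$ with $\beta$-bit coefficients needs only $O(N\beta+\log(1/\delta))$ observed entries.
It follows that the predictions can draw any continuous curve, and that $O(k)$ observations can make $k$ predictions run through all $2^k$ sign patterns. Moreover, choosing the regularization parameter by hold-out validation is NP-hard, even for $\pm1$ data, a hold-out set of constant size, and a constant additive error.

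## 1 Introduction

We show that the regularization path of matrix completion can imitate the solution path of an arbitrary bounded semidefinite program (SDP). The program is stored in the *positions* of the observed entries, and their values come from a fixed finite set. We first build a partial matrix whose optimal completions encode the feasible points of the program, with the regularization parameter controlling the growing constraint. We then attach a long chain of observed entries. The chain exerts an exponentially weak force, which barely disturbs the constraints but selects a near-optimal feasible point. Finally, we replace each entry by a block of signs.

**Motivation.** Let $Y$ be a matrix that is observed on a set $\Omega$ of positions. A standard way to predict its missing entries [11,15] is to solve, for some $\lambda>0$,

$$\min_X\; F_\lambda(X):=\frac12\sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij})^2+\lambda\|X\|_*. \tag{1}$$

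Giesen, Jaggi and Laue [4] treat the constrained form of this problem as an instance of convex optimization over the growing spectrahedron $\mathcal S_t=\{W\succeq0\mid \mathrm{Tr}(W)\le t\}$. They cover the whole path by $O(1/\varepsilon)$ solutions of duality gap at most $\varepsilon$, with the aim of selecting a good parameter.

This raises the converse question: which solution paths over the growing spectrahedron occur in matrix completion? One would expect very few. Problem (1) has no design matrix in which to hide a program, and in applications the entries of $Y$ are ratings from a small set. On $\Omega$ the path is indeed tame, since strong convexity places every $\varepsilon$-optimal solution within $\sqrt{2\varepsilon}$ of the exact ones there. But the purpose of Problem (1) is to fill in the entries outside $\Omega$. For these entries the answer is that, up to arbitrarily small error, *all* paths occur (Theorems 1 and 2).

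**Related Work.** Algorithms for following the path of Problem (1) are given in [4,11,12], and [5] reduces the number of pieces to $O(1/\sqrt\varepsilon)$ for concavely parameterized problems. The guarantees of [4,5] concern the objective value, so they are consistent with our results.

Exponentially long paths were constructed by Gärtner, Jaggi and Maria [3] for support vector machines and by Mairal and Yu [10] for the Lasso. Both constructions rely on a freely chosen real data matrix. We know of no earlier superpolynomial lower bound for the path of Problem (1).

The result closest to our Theorem 3 is due to Sharma [14], who proves that it is NP-complete to decide whether some Lasso parameter in a given interval has zero validation error. That reduction uses exponentially separated coefficients, and it leaves open hardness with a constant additive gap or with a fixed number of validation examples. For matrix completion we obtain both, with $\pm1$ data and over all $\lambda>0$. We do not settle these questions for the Lasso.

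Hardt et al. [6] prove hardness of the non-convex, rank-constrained completion problem, and like us they read observed entries as inner products of vectors. Our theorem is in the spirit of the universality of linkages [9] and of two-commodity flow [1,8]. The bitwise treatment of coefficients in Section 2 is familiar from the latter. The chain in Section 4 is modeled on tunneling in a double well [7], and we analyze it with the ground state substitution and the series law for conductances [2].

**Notation.** We write $A\bullet B=\mathrm{Tr}(A^TB)$, and $\|A\|$, $\|A\|_F$, $\|A\|_*$ for the spectral, Frobenius and nuclear norms. The $i$-th row of $U$ is $U_i$. All constants in $O(\cdot)$ are absolute. We use four standard facts.

- (N1) $\|X\|_*=\min\{\frac12(\|U\|_F^2+\|V\|_F^2)\mid X=UV^T\}$, see [15].
- (N2) $Q\bullet X\le\|Q\|\,\|X\|_*$.
- (N3) The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks.
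- (N4) For orthogonal projections $\Pi,\Pi'$ we have $\|\Pi X\Pi'\|_*\le\|X\|_*$, with equality only if $X=\Pi X\Pi'$.

## 2 Semidefinite programs as vector systems

We consider parameterized programs in a symmetric $n\times n$ matrix $W$ of the form

$$\begin{array}{ll}\min_W & A_0\bullet W\\ \text{s.t.}& W\succeq0,\quad W_{ii}\le1\ \ (1\le i\le n),\\ & A_k\bullet W=b_k\ \ (1\le k\le m),\\ & |C\bullet W|\le t.\end{array} \tag{2}$$

We assume feasibility at $t=0$ and denote the optimal value by $\mathrm{val}(t)$. The coefficients are integers of absolute value less than $2^\beta$, where $\beta\ge1$. Some entries of $W$, possibly all, are *marked*; these are the entries to be traced. The *size* $N$ is $n+m$ plus the number of marked entries plus the number of non-zeros in $A_0,\dots,A_m,C$. Put $M=N2^\beta$. The last constraint is redundant for $t\ge M$.

**Definition 1.** *A matrix $W\succeq0$ is a $\delta$-solution at $t$ if it violates each remaining constraint of Problem (2) by at most $\delta$, and $A_0\bullet W\le\mathrm{val}(t)+\delta$.*

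*Remark 1.* Minimizing $\sum_k(B_k\bullet W-y_k)^2$ over $\mathcal S_t$ for $0\le t\le1$ is of this form. Append diagonal blocks $\left(\begin{smallmatrix}f_k&r_k\\ r_k&1\end{smallmatrix}\right)$ with $Kr_k=B_k\bullet W-y_k$ for a large integer $K$, minimize $K^2\sum_kf_k$, and let $C$ measure the trace of the original block. If the loss is strictly convex, then by compactness the original blocks of $\delta$-solutions converge to the exact path, uniformly in $t$, as $\delta\to0$.

Our first step removes all numbers from Problem (2).

**Definition 2.** *A vector system consists of nodes, cells and equations. A cell is an ordered pair $(a,b)$ of distinct nodes. Given a vector $w_a$ for each node, the value of the cell is $\langle w_a,w_b\rangle$. An equation says that the values of at most four distinct cells, taken with signs $\pm1$, sum to zero. We require:*

- *(V1) Each node is a core node or a private node. Each cell consists of two core nodes or of two private nodes, and each private node lies in exactly one cell.*
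- *(V2) Each node occurs in at most 15 equations.*
- *(V3) Each equation contains a private cell, and each private cell shares equations with at most one core cell.*

*Two private cells are distinguished as the clock and the output.*

In particular, an equation contains at most one core cell, and its cells have no nodes in common.

An *assignment at level* $\sigma\in[0,1]$ is a choice of vectors that satisfies all equations, with $\|w_a\|^2=\sigma$ for the two clock nodes and $\|w_a\|^2=1$ for all other nodes. In an *$\eta$-assignment*, each of these conditions holds up to an additive error $\eta$. An assignment is *clean* if distinct nodes have orthogonal vectors unless both are core nodes or together they form a private cell.

**Lemma 1.** *Given Problem (2) and $\delta\in(0,\frac12)$, one can construct in polynomial time a vector system with $O(N\beta+\log(1/\delta))$ nodes and a private cell for each marked entry, together with an integer $h$ and a number $\eta>0$. They satisfy $2^h\ge64M/\delta$ and $h+\log(1/\eta)=O(\log(M/\delta))$. For every $\sigma\in[0,1]$, with $t=2^h\sigma$ and*

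$$o(\sigma)=\tfrac14\big(1-2^{-h}\mathrm{val}(t)\big)\in[0,\tfrac12],$$

*the following hold.*

*(a) There is a clean assignment at level $\sigma$ with output $o(\sigma)$.*

*(b) For every $\eta$-assignment at level $\sigma$ with output at least $o(\sigma)-\eta$, there is a $\delta$-solution at $t$ whose marked entries are within $\delta$ of the values of their cells.*

*Proof.* We identify cells with their values and use two kinds of gates. A *copy gate* introduces a private cell $z$ with $x-z=0$. An *averaging gate* introduces private cells $z,z'$ with

$$\pm x\pm y-z-z'=0,\qquad z-z'=0,$$

so that $z=(\pm x\pm y)/2$. Arguments may be omitted. A *test* is an equation $z=0$. Each core cell is used only once, by a copy gate, and values that are needed repeatedly are passed along a chain of copy gates.

Horner's rule multiplies a value by $a/2^\beta$, for an integer $|a|<2^\beta$, with $O(\beta)$ gates. Adding a balanced tree of averages, we compute $2^{-p}$ times a linear form with $r\le N$ terms using $O(r\beta)$ gates, where $2^p\le2M$.

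Call an entry $(i,j)$, $i\le j$, *relevant* if it is diagonal, is marked, or has a non-zero coefficient somewhere. For each relevant entry create a *replica* of $i$ and a replica of $j$, only one if $i=j$. Arrange the replicas of each index in a list. A replica $\alpha$ consists of two core nodes $\alpha^+,\alpha^-$ and represents the vector $v_\alpha=(w_{\alpha^+}+w_{\alpha^-})/2$. Create also a private cell $u$, which will act as the constant 1. Compute

$$g_{\alpha\alpha}=\tfrac12\big(u+\langle w_{\alpha^+},w_{\alpha^-}\rangle\big)$$

for every replica. Compute $g_{\alpha\alpha'}=\langle v_\alpha,v_{\alpha'}\rangle$, an average of four core cells, whenever $\alpha\neq\alpha'$ are consecutive in a list or belong to the same entry. Write $g_{ij}=g_{ji}$ for the value belonging to the entry $(i,j)$. Now add:

- the test $(g_{\alpha\alpha}+g_{\alpha'\alpha'}-2g_{\alpha\alpha'})/4=0$ for consecutive replicas;
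- the test $2^{-p}(A_k\bullet g-b_ku)=0$ for each constraint;
- a copy of $g_{ij}$ for each marked entry;
- the clock, a copy of $2^{-h}C\bullet g$;
- the output, a copy of $(u-2^{-h}A_0\bullet g)/4$.

There are $G=O(N\beta+h)$ gates. Each core node lies in at most seven cells, and (V1)–(V3) hold. Put $\xi=2^{-2h}$, $\eta=\xi/(G+1)$ and $\zeta=2^{-h}M$.

(a) Let $W$ be optimal at $t$, and write it as the Gram matrix of vectors $v_1,\dots,v_n$. For a replica $\alpha$ of $i$ put $w_{\alpha^\pm}=v_i\pm v_i'$, where $v_i'\perp v_i$ and $\|v_i'\|^2=1-W_{ii}$. Put $u=1$. Then $g_{ij}=W_{ij}$, all tests hold, all computed values lie in $[-1,1]$, and the clock value lies in $[-\sigma,\sigma]$. Realize each private cell in a plane of its own, orthogonal to everything else.

(b) Let $g$ now denote the ideal values, obtained by evaluating the gates exactly on $u$ and the core cells. A gate adds an error of at most $\eta$ and does not amplify earlier errors. Hence the ideal values satisfy the tests, the clock bound and the output bound up to $\xi$. In particular,

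$$u-2^{-h}A_0\bullet g\;\ge\;1-2^{-h}\mathrm{val}(t)-4\xi .$$

Since $u\le1+\eta$, this gives $A_0\bullet g\le\mathrm{val}(t)+5\cdot2^{-h}$. Since $|A_0\bullet g|\le2M$ and $|\mathrm{val}(t)|\le M$, it also gives $u=1+O(\zeta)$.

Therefore $g_{\alpha\alpha}=\|v_\alpha\|^2+O(\zeta)$, and the tests give $\|v_\alpha-v_{\alpha'}\|^2=O(\zeta)$ for consecutive replicas. Let $W$ be the Gram matrix of the first replicas of the $n$ lists. Then $W_{ii}\le1+\eta$, and $W_{ij}=g_{ij}+O(N\sqrt\zeta)$ for all relevant entries. We also have $|A_k\bullet g-b_ku|\le2M\xi$ and $|C\bullet g|\le t+2^h\xi$. So all assertions hold with error $O(MN\sqrt\zeta)$, which is at most $\delta$ for a suitable $h=O(\log(M/\delta))$. □

## 3 Vector systems as partial matrices

We now build a partial matrix whose optimal completions encode the assignments of a vector system. The regularization parameter ranges over $\Lambda=[252,260]$, and we put

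$$\rho=384-\lambda\in[124,132],\qquad \sigma(\lambda)=\frac{(256-\lambda)_+}{\rho}\in\Big[0,\frac1{33}\Big]. \tag{3}$$

Let $H$ be a $4\times4$ Hadamard matrix whose first row consists of ones. We define a matrix $R$ with one column for each node. An equation $\sum_ks_k\langle w_{a_k},w_{b_k}\rangle=0$ contributes a *left* and a *right* group of four rows each. In the left group, column $a_k$ holds $s_k$ times the $k$-th column of $H$. In the right group, column $b_k$ holds the $k$-th column of $H$. All other entries of these rows vanish. A node $a$ that occurs in $d\le15$ equations contributes $64-4d$ further rows equal to the unit vector $e_a^T$. Let $[a]$ be the index of one of them.

Distinct columns of $R$ overlap only in whole groups, where they are orthogonal. Hence $P=R/8$ satisfies $P^TP=I$. Let $D$ be the diagonal matrix with $D_a=256$ for the clock nodes and $D_a=384$ otherwise. We observe the matrix $PDP^T$ on the set $\Omega_0$ of the following positions:

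1. all $(i,j)$ such that the supports of $R_i$ and $R_j$ intersect;
2. for each equation, the position formed by the first rows of its left and right groups, and the positions $([a_k],[b_l])$ with $k\ne l$.

The observed entries are integers of absolute value at most 24. Each row of $R$ has at most 4 non-zeros and each column has 64, so $\Omega_0$ has at most 257 positions in any row or column. For a private cell $(a,b)$, the position $([a],[b])$ is not observed.

Put $\mu_a=\min\{D_a,\lambda\}$, and split $PDP^T=X^\circ+Q$ with

$$X^\circ=P\,\mathrm{diag}\big((D_a-\lambda)_+\big)P^T,\qquad Q=P\,\mathrm{diag}(\mu_a)P^T.$$

Both matrices are supported on the positions of type 1. For matrices $U,V$, let $\hat u_a,\hat v_a$ be the rows of $P^TU,P^TV$, and put $U^\perp=(I-PP^T)U$ and $V^\perp=(I-PP^T)V$. Expanding the squares and using $Q\bullet UV^T=\sum_a\mu_a\langle\hat u_a,\hat v_a\rangle$, we find that

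$$\frac12\sum_{\Omega_0}\big(UV^T-PDP^T\big)_{ij}^2+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)$$

equals, up to a term independent of $U$ and $V$, the sum of squares

$$\begin{aligned}E_0={}&\frac12\sum_{\Omega_0}\big(UV^T-X^\circ\big)_{ij}^2+\frac\lambda2\big(\|U^\perp\|_F^2+\|V^\perp\|_F^2\big)\\&+\sum_a\Big(\frac{\mu_a}2\|\hat u_a-\hat v_a\|^2+\frac{\lambda-\mu_a}2\big(\|\hat u_a\|^2+\|\hat v_a\|^2\big)\Big).\end{aligned} \tag{4}$$

**Lemma 2.** *Let $\lambda\in\Lambda$.*

*(a) If $w$ is a clean assignment at level $\sigma(\lambda)$, then $U_i=V_i=\sqrt\rho\sum_aP_{ia}w_a$ gives $E_0=0$.*

*(b) If $E_0\le e\le1$, then $w_a=\hat u_a/\sqrt\rho$ is an $O(\sqrt e)$-assignment at level $\sigma(\lambda)$. Moreover, for every $i$, both $U_i$ and $V_i$ are within $O(\sqrt e)$ of $\sqrt\rho\sum_aP_{ia}w_a$.*

*Proof.* (a) We have $U^\perp=V^\perp=0$ and $\hat u_a=\hat v_a=\sqrt\rho\,w_a$. If $\mu_a<\lambda$, then $a$ is a clock node and $\sigma(\lambda)=0$, so $w_a=0$. Since $\rho\|w_a\|^2=(D_a-\lambda)_+$ for all $a$, it remains to show that

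$$\sum_{a\ne b}P_{ia}P_{jb}\langle w_a,w_b\rangle=0\qquad\text{for }(i,j)\in\Omega_0.$$

For positions of type 2 this follows from cleanness and the equations.

For type 1, let $c$ lie in both supports. Suppose that distinct nodes $a\in\mathrm{supp}\,R_i$ and $b\in\mathrm{supp}\,R_j$ are not orthogonal. Distinct nodes within one support are orthogonal, so $c\notin\{a,b\}$, and both rows come from equations.

If $a,b$ are core nodes, then $c$ is private. Both rows therefore lie on the same side, and by (V3) their equations have the same core cell. This gives $a=b$, a contradiction.

If $a,b$ form a private cell, then the rows lie on opposite sides, so $c$ is a core node. By (V3) the two equations again have the same core cell, and $c$ is both its first and its second node. This is also a contradiction.

(b) The claim about $U_i$ and $V_i$ follows from (4), because $\mu_a\ge252$ and each row of $P$ has at most four non-zeros. The position $([a],[a])$ is observed, so

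$$\big\langle \hat u_a/8+O(\sqrt e),\ \hat u_a/8+O(\sqrt e)\big\rangle=(D_a-\lambda)_+/64+O(\sqrt e).$$

This shows first that $\|\hat u_a\|=O(1)$, and then that $\|w_a\|^2$ has the required value up to $O(\sqrt e)$. Consequently, for all $i,j$,

$$(UV^T)_{ij}=\rho\sum_{a,b}P_{ia}P_{jb}\langle w_a,w_b\rangle+O(\sqrt e). \tag{5}$$

At positions of type 2 we have $X^\circ_{ij}=0$. For each equation this gives $\sum_{k,l}s_k\langle w_{a_k},w_{b_l}\rangle=O(\sqrt e)$, and $\langle w_{a_k},w_{b_l}\rangle=O(\sqrt e)$ for $k\ne l$. Subtracting, we see that the equation holds up to $O(\sqrt e)$. □

## 4 A weak force from small integers

By Lemma 1 we must push the output towards its maximum. The push has to be so weak that the equations survive, yet we have no small numbers at our disposal.

Let $L\ge8$ be even. A *chain* has vertices $0,\dots,L$, of which the even ones are new rows and the odd ones are new columns. For $1\le k\le L$ we observe the entry that joins $k-1$ and $k$. Its value is $y_k=384$ for $k\in\{1,L\}$, and $y_k=1$ otherwise. The two heavy ends will prefer to point in the same direction, but they can communicate only through the light middle.

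**Lemma 3.** *For every $\lambda\in\Lambda$ there are positive numbers $\psi_k=\psi_{L-k}$, $0\le k\le L$, with the following properties. Put $x_k=\psi_{k-1}\psi_k$, $r_k=y_k-x_k$ and $c_k=r_kx_k$ for $1\le k\le L$, and $c_0=c_{L+1}=0$. Then*

*(i) $\lambda\psi_k^2=c_k+c_{k+1}$ for all $k$;*

*(ii) $r_k\ge1/3$ for all $k$, and $|\psi_0^2-\rho|\le1/100$;*

*(iii) $x_1\ge124$, $\;x_1\ge x_2\ge\dots\ge x_{L/2}$, and $x_{L/2}\le2^{-L}$.*

*Proof.* Minimize $\frac12\sum_k(\psi_{k-1}\psi_k-y_k)^2+\frac\lambda2\sum_k\psi_k^2$ over the vectors with $\psi_k=\psi_{L-k}$. Taking absolute values, we may assume $\psi\ge0$. The gradient at a symmetric point is symmetric, so it vanishes at the minimizer:

$$\lambda\psi_k=r_k\psi_{k-1}+r_{k+1}\psi_{k+1}, \tag{6}$$

where terms outside the chain are omitted. Multiplication by $\psi_k$ gives (i).

The minimizer is not zero: as $384>\lambda$, giving $\psi_0,\psi_1,\psi_{L-1},\psi_L$ a small common value improves on zero. If some $\psi_k$ vanished, then (6) would force its neighbors to vanish, and hence all of $\psi$. So $\psi>0$.

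For $2\le k\le L-1$ we have $c_k=x_k(1-x_k)\le\frac14$ and $r_k\le1$. Thus, for $2\le k\le L-2$,

$$\psi_k^2\le\frac1{2\lambda}\qquad\text{and}\qquad\psi_k\le\frac{\psi_{k-1}+\psi_{k+1}}\lambda .$$

The first bound gives $r_k\ge\frac13$ for $3\le k\le L-2$. By the second, the symmetric sequence $\psi_1,\dots,\psi_{L-1}$ is convex. It is therefore non-increasing up to its middle, and

$$\psi_k\le(2/\lambda)\,\psi_{k-1}\qquad(2\le k\le L/2). \tag{7}$$

Let $z=\psi_0/\psi_1$. Equation (6) for $k=0,1$ says that $r_1=\lambda z$ and $1=z^2+r_2\psi_2/(\lambda\psi_1)$. By (7) we get $z\ge1-2/\lambda^2$. Hence $\psi_1^2=384/z-\lambda\le133$ and $x_2^2\le133/504$. This shows $r_1,r_2\ge\frac13$, and then $z<1$. Now $x_1=384-\lambda z$ lies in $[\rho,\rho+2/\lambda]$, and $\psi_0^2=zx_1$ is within $1/100$ of $\rho$. By symmetry, (ii) is proved.

Finally, $x_1\ge124>x_2$. Inequality (7) gives the remaining monotonicity, as well as $x_{L/2}\le133\cdot126^{3-L}\le2^{-L}$. □

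In a factorization $X=UV^T$, write the row of $U$ or $V$ that belongs to vertex $k$ as $\psi_k\nu_k$. By (i), the loss on the chain plus $\frac\lambda2\sum_k\|\psi_k\nu_k\|^2$ equals, up to a term independent of the $\nu_k$,

$$E_1=\frac12\sum_{k=1}^Lx_k^2\big(\langle\nu_{k-1},\nu_k\rangle-1\big)^2+\frac12\sum_{k=1}^Lc_k\|\nu_k-\nu_{k-1}\|^2. \tag{8}$$

The second sum is the energy of conductances $c_k$ in series. Their effective conductance is

$$\kappa=\Big(\sum_k1/c_k\Big)^{-1}\le c_{L/2}\le2^{-L}.$$

**Lemma 4.** *(a) We always have $E_1\ge\frac\kappa2\|\nu_0-\nu_L\|^2$. If $E_1\le e\le1$, then $\nu_0$ and $\nu_L$ have length $1+O(\sqrt e)$.*

*(b) For any unit vectors $\nu_0,\nu_L$ there are $\nu_1,\dots,\nu_{L-1}$ with $E_1\le\frac\kappa2\|\nu_0-\nu_L\|^2+18L^3\kappa^2$.*

*Proof.* (a) The first claim is the Cauchy–Schwarz inequality. The terms with $k=1$ give $\langle\nu_0,\nu_1\rangle=1+O(\sqrt e)$ and $\|\nu_1-\nu_0\|=O(\sqrt e)$, which implies the claim for $\nu_0$. The other end is symmetric.

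(b) Put $\nu_k=\nu_0+\varphi_k(\nu_L-\nu_0)$ with $\varphi_k=\kappa\sum_{j\le k}1/c_j$. The second term of (8) is then exactly $\frac\kappa2\|\nu_0-\nu_L\|^2$. For $j\le k\le L/2$, Lemma 3 gives $c_j\ge x_k/3$. As all $\nu_k$ lie in the unit ball,

$$|\langle\nu_{k-1},\nu_k\rangle-1|\le4\varphi_k\le6L\kappa/x_k .$$

By symmetry the final bound also holds for $k>L/2$. Summing over $k$ completes the proof. □

## 5 Tracing the solution path

We can now prove universality for entries from a fixed finite set. Recall $\rho$ and $\sigma(\lambda)$ from (3).

**Theorem 1.** *Given Problem (2) and $\delta\in(0,\frac12)$, one can construct in polynomial time a partial matrix $Y$, an integer $h$ with $2^h\ge64M/\delta$, and a missing position $\pi(i,j)$ for each marked entry $(i,j)$, with the following properties.*

*(a) $Y$ has $O(N\beta+\log(1/\delta))$ observed entries, at most 257 in each row and column. They are integers of absolute value at most 384.*

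*(b) For every $\lambda\in\Lambda$ and every optimal solution $X$ of Problem (1), there is a $\delta$-solution $W$ of Problem (2) at $t(\lambda)=2^h\sigma(\lambda)$ such that*

$$\Big|\frac{64}\rho X_{\pi(i,j)}-W_{ij}\Big|\le\delta\qquad\text{for all marked }(i,j).$$

As $\lambda$ decreases from 256 to 252, the parameter $t(\lambda)$ increases continuously from 0 to more than $M$. Thus the whole path is traced, and in the right order.

*Proof.* Apply Lemma 1 with $\delta/2$, and form the partial matrix of Section 3. Add a chain of length $L$, to be chosen below. If $(a,b)$ is the output cell, observe two more entries of value 15. One lies in row $0$ of the chain and column $[a]$, and the other in row $L$ of the chain and column $[b]$. For a marked entry with cell $(a',b')$, put $\pi(i,j)=([a'],[b'])$.

Let $E_2\ge0$ be the loss on the two new entries, and put $E=E_0+E_1+E_2$. By (N1), every optimal $X$ has a factorization $UV^T$ that minimizes $E$.

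We first bound this minimum from above. Define angles $\theta$ and $\omega$ by

$$\cos\theta=\frac{120}{\psi_0\sqrt\rho},\qquad\cos\omega=o(\sigma(\lambda)).$$

Lemma 3 gives $\theta\in[14^\circ,25^\circ]$, and Lemma 1 gives $\omega\in[60^\circ,90^\circ]$. Take the clean assignment of Lemma 1(a), for which $E_0=0$ by Lemma 2(a). On the arc from $w_a$ to $w_b$, choose the unit vector $\nu_0$ at angle $\theta$ from $w_a$ and the unit vector $\nu_L$ at angle $\theta$ from $w_b$. Both new entries are then fitted exactly, since $\psi_0\sqrt\rho\cos\theta/8=15$. Lemma 4(b) yields

$$\min E\le\kappa\big(1-\cos(\omega-2\theta)\big)+18L^3\kappa^2. \tag{9}$$

Now consider any minimizer of $E$. We have $L^3\kappa=O(\sqrt\kappa)$, and for large $L$ the right-hand side of (9) is at most $2\kappa$. Lemma 2(b) provides an $O(\sqrt\kappa)$-assignment $w$ at level $\sigma(\lambda)$. By Lemma 4(a), the vectors $\nu_0,\nu_L$ have length $1+O(\sqrt\kappa)$. From $E_2\le2\kappa$ we get that $\langle\nu_0,w_a\rangle$ and $\langle\nu_L,w_b\rangle$ both equal $\cos\theta+O(\sqrt\kappa)$. Dividing (9) by $\kappa$ and using Lemma 4(a) once more gives

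$$\tfrac12\|\nu_0-\nu_L\|^2\le1-\cos(\omega-2\theta)+O(\sqrt\kappa).$$

Both $\theta$ and $\omega-2\theta$ lie in $[10^\circ,62^\circ]$, so these estimates pass from cosines to angles with the same order of error. The triangle inequality gives

$$\angle(w_a,w_b)\le\theta+(\omega-2\theta)+\theta+O(\sqrt\kappa)=\omega+O(\sqrt\kappa).$$

Thus the output of $w$ is at least $o(\sigma(\lambda))-O(\sqrt\kappa)$.

Since $\kappa\le2^{-L}$ throughout $\Lambda$, one choice of $L=O(\log(M/\delta))$ makes all these errors smaller than $\min\{\eta,\delta/2\}$. Lemma 1(b) then provides $W$. By (5), the number $\frac{64}\rho X_{\pi(i,j)}$ is within $\delta/2$ of the value of the cell of $(i,j)$, which proves (b). Part (a) holds by construction. □

*Remark 2.* The proof tolerates an additional $\kappa^2$ in (9). Equation (6) gives $\psi_k\ge\psi_{k-1}/(3\lambda)$, so $\kappa\ge2^{-O(L)}$. Hence Theorem 1 also holds for every $X$ that is optimal up to an additive error $\varepsilon=(\delta/M)^{O(1)}$.

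It remains to pass to signs. Let $q=2^{20}$. For each integer $|y|\le512$ fix a function $\phi_y:\mathbb F_q\to\{\pm1\}$ with mean $y/512$. Let $B_y$ be the $q^2\times q^2$ sign matrix with entry $\phi_y(ac+b+d)$ in row $(a,b)$ and column $(c,d)$. The *binary version* $Y'$ of $Y$ replaces each observed entry $y$ by the block $B_y$, and each missing entry by a missing block. We write $J$ for an all-ones matrix.

**Lemma 5.** *Let $Y$ have integer entries of absolute value at most 512, with at most 257 of them in each row and column. Let $\lambda>0$, and let $X'$ be optimal for $Y'$ at the parameter $\lambda'=2^{31}\lambda$. Then there is an optimal solution $X$ for $Y$ at $\lambda$ with the following properties.*

*(a) In each block $(i,j)$ of $X'$ and for each $a\in\mathbb F_q$, the entries in the rows $(a,\cdot)$ have mean $X_{ij}/512$.*

*(b) If $\lambda\ge252$, then $X'=X\otimes J/512$.*

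*Proof.* Expand $\phi_y$ in the additive characters $\chi$ of $\mathbb F_q$, which take the values $\pm1$. The coefficients have absolute value at most 1. The trivial character contributes $(y/512)J$ to $B_y$. Any other character contributes its coefficient times $(\chi(ac))_{a,c}\otimes\chi\chi^T$, and this matrix has norm $q^{3/2}$. Different characters give orthogonal row spaces and orthogonal column spaces. So $\|B_y-(y/512)J\|\le q^{3/2}$.

On rows and on columns, let $\Pi_0$ project onto the vectors that are constant on each block. Let $\Pi_1$ project onto the vectors whose sums over the second coordinate in $\mathbb F_q^2$ all vanish. These projections are orthogonal to each other, and multiplication by them commutes with restriction to the observed set $\Omega'$. With missing entries read as zero, we have

$$Y'=Y\otimes J/512+S,\qquad S=\Pi_1S\Pi_1,\qquad\|S\|\le257q^{3/2}=257\cdot2^{30}.$$

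Write $\Pi_0X'\Pi_0=X\otimes J/512$ and $Z=\Pi_1X'\Pi_1$. Note that $q^2/512=2^{31}$. Orthogonality in the loss, together with (N4) and (N3), shows that the objective value of $X'$ is at least

$$2^{62}F_\lambda(X)+\Big(\frac12\sum_{\Omega'}(Z-S)_{ij}^2+\lambda'\|Z\|_*\Big).$$

This bound is attained by every matrix of the form $X\otimes J/512+Z$ with $Z=\Pi_1Z\Pi_1$. So for optimal $X'$, the matrices $X$ and $Z$ minimize their respective terms, and all inequalities used are equalities. By (N4), $X'=(\Pi_0+\Pi_1)X'(\Pi_0+\Pi_1)$, which gives (a).

If $\lambda\ge252$, then $\lambda'>\|S\|$, and (N2) shows that $Z=0$. Then $\|X'\|_*=\|\Pi_0X'\Pi_0\|_*$, and (N4) gives (b). □

Combining Theorem 1 with Lemma 5(b), we obtain our main result.

**Theorem 2.** *Theorem 1 holds with a partial matrix whose $O(N\beta+\log(1/\delta))$ observed entries are all $\pm1$, with $O(1)$ of them in each row and column. Here Problem (1) is solved at the parameter $2^{31}\lambda$ for $\lambda\in\Lambda$, and the factor $64/\rho$ is replaced by $2^{15}/\rho$.*

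## 6 Applications

### 6.1 Curves and sign patterns

A *ReLU program* of length $\ell$ is a sequence of functions $z_0,\dots,z_\ell:[0,1]\to[0,1]$ with $z_0(t)=t$ and $z_g=\max\{0,f_g(z)\}$ for $g\ge1$. Here $f_g(z)=az_i+a'z_j+a''$, with $i,j<g$ and coefficients in $\{0,\pm\frac12,\pm1,\pm2\}$. A linear program with rapidly decreasing weights evaluates such a program, by a standard device that we make quantitative.

**Lemma 6.** *Given a ReLU program and $\delta\in(0,\frac12)$, one can construct in polynomial time a partial matrix as in Theorem 1, with $O(\ell+\log(1/\delta))$ observed entries and $2^{-h}\le\delta$, and missing positions $\pi_0,\dots,\pi_\ell$. For every $\lambda\in\Lambda$, every optimal $X$ satisfies*

$$\Big|\frac{64}\rho X_{\pi_g}-\big(2z_g(\bar t)-1\big)\Big|\le\delta\quad\text{for all }g,\qquad\text{where }\bar t=\min\{t(\lambda),1\}.$$

*Proof.* Use diagonal entries of $W$ as variables $y_g,s_g,p_g\in[0,1]$. Impose $y_0\le t$, and for $1\le g\le\ell$ impose

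$$2y_g-2f_g(y)=12s_g,\qquad16p_g=y_g+p_{g+1},$$

where $p_{\ell+1}=0$. Minimize $p_1-y_0$. For each $g$ add a $2\times2$ diagonal block whose off-diagonal entry is marked and is required to equal $2y_g-1$. This program has $N=O(\ell)$ and $\beta=O(1)$, and $y=z:=z(\bar t)$ extends to a feasible point.

Consider a $\delta'$-solution. Put $d_0=\bar t-y_0$ and $d_g=y_g-\max\{0,f_g(y)\}$. All these numbers are at least $-\delta'$. Each $f_g$ is 4-Lipschitz in the maximum norm, so induction gives

$$|y_g-z_g-d_g|\le\sum_{i<g}4^{g-i}|d_i|\qquad(g\ge1).$$

Also, $p_1$ is within $\delta'$ of $\sum_{g\ge1}16^{-g}y_g$. Comparison with the feasible point yields

$$2\delta'\ge d_0+\sum_{g\ge1}16^{-g}(y_g-z_g)\ge\sum_{i\ge0}16^{-i}\Big(d_i-\frac{|d_i|}3\Big)\ge\frac23\sum_{i\ge0}16^{-i}|d_i|-3\delta'.$$

Hence $|y_g-z_g|\le8\cdot16^g\delta'$. Apply Theorem 1 with $\delta'=16^{-\ell-2}\delta$. □

**Corollary 1.** *For every continuous curve $\gamma:[0,1]\to[-1,1]^k$ and every $\delta>0$, there is a partial $\pm1$ matrix with $k$ missing entries whose predictions follow $\gamma/256$ within distance $\delta$ as the regularization parameter decreases through a suitable interval.*

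*Proof.* Approximate each coordinate of $(\gamma+1)/2$ by a piecewise linear function into $[0,1]$ with dyadic breakpoints and coefficients. It is a difference of two non-negative combinations of $1$ and functions $\max\{0,t-t_i\}$. A ReLU program computes $2^{-p}$ times both combinations by halving and adding, subtracts them, and doubles $p$ times. Apply Lemmas 6 and 5 with a sufficiently small accuracy. For $\lambda\le256$ with $t(\lambda)\le1$, we have $\rho=128/(1-\sigma)$ and $\sigma\le2^{-h}$. So the scale $\rho/2^{15}$ is arbitrarily close to $1/256$. □

Short programs can describe long curves. As in [16], we iterate the tent map $T(x)=2x-2\max\{0,2x-1\}$, and we put

$$\tau_i(t)=T^{2(i-1)}(t)\qquad(1\le i\le k).$$

These functions are computed by a program of length $O(k)$. The map $T^2$ sends each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. So for every choice of one of these two intervals for each $i$, some $t$ places every $\tau_i(t)$ in its chosen interval. Moreover, $\tau_k$ traverses $[0,1]$ exactly $4^{k-1}$ times. Lemmas 6 and 5 with $\delta=\frac18$ give the following.

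**Corollary 2.** *There is a partial $\pm1$ matrix with $O(k)$ observed entries for which the predictions at $k$ missing positions take all $2^k$ sign patterns along the path, each with margin greater than $1/1000$. One of the predictions changes sign at least $4^{k-1}$ times with this margin.*

In particular, a piecewise constant or piecewise linear path that tracks these predictions within $1/1000$ needs exponentially many pieces in the number of observations.

### 6.2 Choosing the regularization parameter

A *hold-out set* is a set of missing positions with labels. The *hold-out error* of a completion is its mean squared error on this set.

**Theorem 3.** *There is an absolute constant $v$ for which the following problem is NP-hard. The input is a partial $\pm1$ matrix with $O(1)$ observed entries in each row and column, and a hold-out set of constant size with $\pm1$ labels. The task is to distinguish between these cases:*

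- *for some parameter, every optimal solution of Problem (1) has hold-out error at most $v+2^{-19}$;*
- *for every positive parameter, every optimal solution has hold-out error at least $v+2^{-17}$.*

*Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds a rational parameter whose hold-out error is within $2^{-18}$ of the best.*

*Proof.* We reduce from 3-SAT [13]. For a formula in $k$ variables, give the $i$-th variable the value $\tau_i(t)$ and its negation the value $1-\tau_i(t)$. Let $\Phi(t)$ be the minimum, over all clauses, of the largest value of a literal in the clause. If the formula is satisfiable, then $\Phi(t)\ge\frac34$ for some $t$. If $\Phi(t)>\frac12$, then rounding the $\tau_i(t)$ gives a satisfying assignment.

Maxima and minima take two steps each in a ReLU program. With $a=\max\{0,2\Phi-1\}$, we can therefore compute

$$z=2a-2\max\{0,a-\tfrac12\}$$

by a program of linear length. This function equals 1 where $\Phi\ge\frac34$, and 0 where $\Phi\le\frac12$. Apply Lemma 6 with $\delta=1/200$, and let $\pi$ be the position that belongs to $z$.

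To control the parameters outside $\Lambda$, add three rows and three columns. In the new $3\times3$ diagonal block, observe the six off-diagonal entries, with value 256. By (N3), the two diagonal blocks of any optimal solution are optimal for their own problems.

Put $x=(256-\lambda/2)_+$ and $Q'=(256-x)(J-I)$. Up to a constant, the objective of the new block is

$$\frac12\sum_{i\ne j}(X_{ij}-x)^2+\big(\lambda\|X\|_*-Q'\bullet X\big).$$

Both terms are non-negative because $\|Q'\|\le\lambda$, and both vanish at $xJ$. The largest singular value of $Q'$ is simple, so the second term vanishes only on multiples of $J$. Thus $xJ$ is the unique optimum. Let $\pi'$ be a diagonal position of this block, and define

$$\mathrm{err}(X)=(X_\pi-2)^2+(X_{\pi'}-128)^2.$$

Suppose that $X$ is optimal at some $\lambda>0$ and $\mathrm{err}(X)<4$. Then $|x-128|<2$, so $\lambda\in\Lambda$. Also $X_\pi>0$, so $z(\bar t)>0$, and rounding the $\tau_i(\bar t)$ satisfies the formula.

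Conversely, suppose that the formula is satisfiable. Choose $\lambda\in[252,256]$ with $t(\lambda)\le1$ and $z(t(\lambda))=1$. Then $\sigma(\lambda)\le\delta$. Every optimal $X$ has $|X_{\pi'}-128|=\sigma\rho/2\le0.33$ and $|X_\pi-2|\le0.03$, so $\mathrm{err}(X)\le1$.

Now pass to the binary version, and hold out the two blocks that belong to $\pi$ and $\pi'$. Label the entries in the rows $(a,\cdot)$ by $\phi_2(a)$ in the first block and by $\phi_{128}(a)$ in the second. By Lemma 5(a) and Jensen's inequality, the hold-out error of an optimal $X'$ is at least

$$v+2^{-19}\,\mathrm{err}(X),\qquad\text{where }v=1-2^{-19}(2^2+128^2).$$

By Lemma 5(b), equality holds for $\lambda\ge252$. This proves the first claim.

For a satisfiable formula, a parameter within $2^{-18}$ of the best has $\mathrm{err}(X)\le3$. From it we compute $\bar t$, and hence a satisfying assignment, in polynomial time. This proves the second claim. □

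## 7 Conclusion

We have shown that the reduction from matrix completion to the growing spectrahedron can be reversed along the entire path, with binary data and bounded degree. Although the objective value of Problem (1) can be tracked with few solutions, its predictions can behave arbitrarily, and finding the best of them is NP-hard.

Our simulation is approximate, at a cost logarithmic in the accuracy. The constants in the binary version are very large, and we have not tried to optimize them. The instances are also highly structured. It remains open whether similar behavior can occur when the observed positions are random, and whether the theorem extends to the hinge loss used in maximum-margin matrix factorization [15].
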